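# Selection of Solutions in Regularized Quasi-Variational Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the approximate solutions $\mathcal T_r$ of Lignola and Morgan, defined by enlarging the constraint sets, approximate as $r\to0$. First, we consider quasi-variational inequalities in $\mathbb R^n$ with a smooth semi-algebraic norm, a locally Lipschitz operator and a bounded continuous semi-algebraic constraint map with compact convex values. For almost every constant perturbation of the operator, $\mathcal T_r$ converges to a nonempty finite set of solutions, even when the exact solutions form a continuum. This fails for every nonsmooth norm. For resource-sharing games with a strictly monotone pseudo-gradient and the Euclidean norm, the limit is the variational equilibrium. Then, for monotone problems with a fixed bounded convex constraint set in a reflexive space, we show that the lower and upper limits lie between the strict and the non-strict Ekeland points of the least exact penalty parameter.

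*Keywords:* Quasi-variational, approximate solution, social Nash equilibrium, selection, semi-algebraic map, Ekeland point

*2020 Mathematics Subject Classification:* 49J40, 49K40, 47J20, 91A10

## 1. Introduction

Let $K$ be a closed convex subset of a real Banach space $U$, let $f:K\times K\to\mathbb R$, and let $S$ be a set-valued map from $K$ to $K$. The quasi-variational problem with these data has the solution set

$$\mathcal Q=\{u\in S(u)\ :\ f(u,w)\le0\ \ \forall\,w\in S(u)\}.$$

Three instances will concern us:

- quasi-variational inequalities, where $f(u,w)=\langle Au,u-w\rangle$;
- social Nash equilibrium problems, where $S(u)=\prod_iS_i(u_{-i})$ and $f(u,w)=\sum_i\big(J_i(u)-J_i(w_i,u_{-i})\big)$;
- monotone equilibrium problems, where $S$ is constant and $f(u,w)+f(w,u)\ge0$.

Since $\mathcal Q$ is not lower stable under perturbations, Lignola and Morgan [13] introduced the approximate solution sets

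$$\begin{aligned}\mathcal Q_r&=\{u\in K: u\in B(S(u),r),\ \ f(u,w)\le r\ \ \forall\,w\in S(u)\},\\ \mathcal T_r&=\{u\in K: u\in B(S(u),r),\ \ f(u,w)\le r\|u-w\|\ \ \forall\,w\in B(S(u),r)\},\end{aligned}$$

where $B(H,r)=\{x:d(x,H)\le r\}$. They studied these sets for fixed $r>0$, and showed that $\mathcal T_r$, unlike $\mathcal Q_r$, obeys a Minty lemma.

The sets $\mathcal Q_r$ decrease to $\mathcal Q$ when $S$ is closed-valued. In $\mathcal T_r$, however, the set of test points is enlarged too, so an exact solution need not be an approximate one. We therefore ask: *which solutions do the sets $\mathcal T_r$ approximate as $r\to0$?* It turns out that their definition contains a selection rule. Assuming that $K$ contains the enlarged sets, we obtain the following results.

- In $\mathbb R^n$ with a smooth norm, for continuous $A$ and bounded continuous $S$ with compact convex values, all cluster points lie in an explicit set $\mathcal T_0\subseteq\mathcal Q$ (Proposition 3.2).
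- If, in addition, the norm and $S$ are semi-algebraic and $A$ is locally Lipschitz, then for almost every constant perturbation of $A$ the set $\mathcal T_0$ is finite and is the limit of $\mathcal T_r$. The convergence survives every locally uniformly vanishing continuous perturbation of $A$, and perturbations of $S$ of size $o(r)$ (Proposition 4.2). Smoothness of the norm is necessary (Proposition 4.3), and the order $o(r)$ is sharp (Example 5.4).
- For the Euclidean norm, we compute $\mathcal T_0$ under shared constraints satisfying a rank condition. In games where the players divide given resources, it is the set of variational equilibria (Propositions 5.1 and 5.3).
- For monotone problems on a bounded convex set of a reflexive space, under the usual concavity and semicontinuity conditions, a second selection takes place. It is governed by Ekeland's principle (Proposition 6.2).

Normalized equilibria of games with shared constraints are due to Rosen [16]; see [11] for their variational inequality formulation. Selection by smoothing the boundary of the feasible set goes back to Nash [14]. Later procedures use controlled penalties [12] or tracing [7]. With shared constraints, continua of equilibria persist for generic data [5]. Nie, Ranestad and Tang [15] prove finiteness for polynomial games in which each player's constraints are generic, which excludes shared ones. In Proposition 4.2 the constraint map need not be generic, need not come from a game, and is subject to no constraint qualification.

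The passage from the small dimension of a semi-algebraic graph to generic finiteness is a known method; see Drusvyatskiy and Lewis [8], and Blume and Zame [3] for semi-algebraic methods in equilibrium refinement. The comparison argument of Section 6 is in the spirit of viscosity selection [1]. To our knowledge, the limit of $\mathcal T_r$ has not been identified before.

Section 2 collects the background. Sections 3 and 4 treat upper and lower stability as the tolerance vanishes, Section 5 treats games, and Section 6 treats monotone problems.

## 2. Basic notations and background

Throughout, $0<r<1$ and

$$(\Xi)\qquad f(u,u)=0\quad\text{and}\quad B(S(u),1)\subseteq K\qquad\forall\,u\in K.$$

We write $\|\cdot\|_*$ for the dual norm, $|\cdot|$ for the Euclidean norm, $\sigma_H$ for the support function of $H$, and $h$ for the Hausdorff distance. Upper and lower limits of sets are in the Painlevé–Kuratowski sense for the strong topology. A norm is *smooth* if each unit vector $e$ has exactly one *norming functional*, that is, one $q$ with $\|q\|_*=\langle q,e\rangle=1$.

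In Sections 3–5 we take $f(u,w)=\langle Au,u-w\rangle$, write $\mathcal T_r(A,S)$ when needed, and assume:

> $(H)$ $\ K=U=\mathbb R^n$; $A$ is continuous; $S$ has nonempty compact convex values, is $h$-continuous, and has bounded range.

This covers any $f$ such that $f(u,\cdot)$ is concave and differentiable and $Au=-\nabla_wf(u,u)$ is continuous. Indeed, on a convex set containing $u$, the inequalities $f(u,\cdot)\le r\|u-\cdot\|$ and $\langle Au,u-\cdot\rangle\le r\|u-\cdot\|$ are equivalent. One implication follows from concavity, the other by differentiating along segments.

**Lemma 2.1.** *Let $\mathbb R^n$ carry a smooth norm, and let all the sets below be nonempty, compact and convex.*

*a) For $x\notin H$ there is a unique $q=\nu(x,H)$ with $\|q\|_*=1$ and $\langle q,x\rangle-\sigma_H(q)=d(x,H)$.*

*b) If $a_k=d(x_k,H_k)>0$ and $h(H_k,H'_k)=o(a_k)$, then $d(x_k,H_k')/a_k\to1$ and $\nu(x_k,H'_k)-\nu(x_k,H_k)\to0$.*

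**Proof.** For existence, separate $H$ from the open ball with center $x$ and radius $d(x,H)$. If $c\in H$ is nearest to $x$, any $q$ as in a) satisfies $\langle q,x-c\rangle\ge\|x-c\|$. So it is the norming functional of $(x-c)/\|x-c\|$, which gives uniqueness.

In b), put $h_k=h(H_k,H'_k)$. The first claim follows from $|d(x_k,H'_k)-a_k|\le h_k$. Let $c_k\in H_k$ be nearest to $x_k$, and let $e_k=(x_k-c_k)/a_k$. The functional $q_k=\nu(x_k,H_k)$ norms $e_k$, while $q'_k=\nu(x_k,H'_k)$ satisfies

$$\langle q'_k,x_k-c_k\rangle\ge\langle q'_k,x_k\rangle-\sigma_{H'_k}(q'_k)-h_k\ge a_k-2h_k .$$

Thus, at each cluster point $(e,q,q')$ of $(e_k,q_k,q'_k)$, both $q$ and $q'$ norm $e$. Hence $q=q'$. $\square$

A set is *semi-algebraic* if it is a finite union of sets given by finitely many polynomial equations and inequalities. A map, possibly set-valued, is semi-algebraic if its graph is. We use the following facts [4], [6], in which $X$ is a nonempty semi-algebraic set. A set of negative dimension is understood to be empty.

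- (S1) Sets defined by first-order formulas from semi-algebraic data are semi-algebraic.
- (S2) A semi-algebraic function on $]0,1]$ has a limit, possibly infinite, at $0$.
- (S3) $X$ is a finite disjoint union of semi-algebraic $C^1$ submanifolds, whose largest dimension is $\dim X$. Moreover, $\dim(\operatorname{cl}X\setminus X)<\dim X$.
- (S4) The graph of a single-valued semi-algebraic map on $X$ has dimension $\dim X$, and the set of its discontinuity points has smaller dimension.
- (S5) A semi-algebraic subset of $X$ of dimension $\dim X$ has nonempty interior relative to $X$.

Let $\Psi$ be a locally Lipschitz map from an $n$-dimensional $C^1$ manifold to $\mathbb R^n$. We call $p$ a *regular value* if $\Psi$ is differentiable, with invertible derivative, at every point of $\Psi^{-1}(p)$. Such points are isolated in $\Psi^{-1}(p)$. By Rademacher's theorem and the area formula [10], almost every $p$ is a regular value.

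**Lemma 2.2.** *Let $\Psi_k$ be continuous $\mathbb R^d$-valued maps converging to $\Psi$ uniformly near $x_o\in\mathbb R^d$. If $\Psi(x_o)=0$ and $L=\Psi'(x_o)$ exists and is invertible, then for large $k$ the maps $\Psi_k$ have zeros $x_k\to x_o$.*

**Proof.** For each small $\eta>0$ we have $|x-x_o-L^{-1}\Psi(x)|\le\eta/2$ when $|x-x_o|\le\eta$. So, for large $k$, the map $x\mapsto x-L^{-1}\Psi_k(x)$ sends this ball into itself, and Brouwer's theorem applies. $\square$

## 3. Vanishing tolerance and upper stability

In this section $(H)$ holds and the norm is smooth. Put

$$\delta(u)=d(u,S(u)),\qquad F=\{u:\delta(u)=0\},\qquad \nu(u)=\nu(u,S(u))\quad(u\notin F).$$

The function $\delta$ is continuous and tends to $+\infty$ at infinity. The set $F$ is compact, and it is nonempty by Kakutani's theorem. The map $\nu$ is continuous: for $u_k\to u\notin F$, apply Lemma 2.1 with $x_k=u$, $H_k=S(u)$ and $H'_k=S(u_k)+u-u_k$.

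**Lemma 3.1.** *The set $\mathcal T_r$ is nonempty. A point $u$ belongs to it if and only if one of the following holds:*

*a) $\delta(u)\le r$ and $\|Au\|_*\le r$;*

*b) $\delta(u)=r$ and $\|Au+\lambda\nu(u)\|_*\le r$ for some $\lambda\ge0$.*

**Proof.** The map sending $u$ to the minimizers of $\langle Au,\cdot\rangle$ on $B(S(u),r)$ has a closed graph, bounded range and nonempty convex values. By Kakutani's theorem it has a fixed point, and this point lies in $\mathcal T_r$.

A point $u\in B(S(u),r)$ is in $\mathcal T_r$ exactly when it minimizes $w\mapsto\langle Au,w\rangle+r\|w-u\|$ on $B(S(u),r)$. Equivalently, $-Au$ is within distance $r$ of the normal cone to this set at $u$. A unit functional $q$ lies in that cone if and only if $\langle q,u\rangle=\sigma_{S(u)}(q)+r$. This is impossible if $\delta(u)<r$, and it means $q=\nu(u)$ if $\delta(u)=r$. $\square$

Thus the enlargement leaves at most one normal direction at each point, even when $S(u)$ has corners. We retain the limits of these directions:

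$$\Lambda=\{(u,q):u\in F,\ \exists\,u_k\notin F\text{ with }u_k\to u,\ \nu(u_k)\to q\}=\operatorname{cl}(\operatorname{gph}\nu)\setminus\operatorname{gph}\nu .$$

The set $\Lambda$ is compact. For $u\in F$ put $\mathcal N(u)=\{0\}\cup\{\lambda q:\lambda>0,\ (u,q)\in\Lambda\}$, and define

$$\mathcal T_0(A,S)=\{u\in F\ :\ -Au\in\mathcal N(u)\}.$$

A sequence $(r_k,A_k,S_k)_k$ is *admissible* for $(A,S)$ if each $(A_k,S_k)$ satisfies $(H)$, $r_k\to0$, $A_k\to A$ uniformly on bounded sets, and

$$\sup_uh(S_k(u),S(u))=o(r_k).$$

We denote by $\delta_k$ and $\nu_k$ the maps associated with $S_k$.

**Proposition 3.2.** *For every admissible sequence,*

$$\emptyset\ne\limsup_k\mathcal T_{r_k}(A_k,S_k)\subseteq\mathcal T_0(A,S)\subseteq\mathcal Q .$$

*Conversely, each point of $\mathcal T_0(A,S)$ belongs to $\liminf_k\mathcal T_{r_k}(A-p_k,S)$ for some $r_k\to0$ and some constant vectors $p_k\to0$.*

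**Proof.** The sets $\mathcal T_{r_k}(A_k,S_k)$ are nonempty and uniformly bounded, so their upper limit is nonempty. Let $u_k\in\mathcal T_{r_k}(A_k,S_k)$ converge to $u$ along a subsequence. Since $\delta(u_k)\le r_k+o(r_k)$, we have $u\in F$. If $Au=0$, then $u\in\mathcal T_0$. Otherwise, case b) of Lemma 3.1 holds for large $k$, so that

$$\delta_k(u_k)=r_k\quad\text{and}\quad\nu_k(u_k)\to-Au/\|Au\|_*.$$

By Lemma 2.1, $u_k\notin F$ for large $k$ and $\nu(u_k)$ has the same limit. Hence $u\in\mathcal T_0$.

Passing to the limit in the equation defining $\nu$ gives $\langle q,u\rangle=\sigma_{S(u)}(q)$ for every $(u,q)\in\Lambda$. Therefore $\mathcal T_0\subseteq\mathcal Q$.

Finally, let $u\in\mathcal T_0$. If $Au=0$, then $u\in\mathcal T_r$ for all $r$. Otherwise $-Au=\lambda\lim_k\nu(u_k)$ with $\lambda>0$ and $u_k\to u$. Taking $r_k=\delta(u_k)$ and $p_k=Au_k+\lambda\nu(u_k)$, we get $u_k\in\mathcal T_{r_k}(A-p_k,S)$. $\square$

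## 4. Lower stability and finiteness of the limit

For lower stability, it is not enough to approach points of $\Lambda$ along sequences. We need to approach whole pieces of $\Lambda$ continuously from each of the sets

$$\Lambda_\rho=\{(u,\nu(u)):\delta(u)=\rho\},\qquad\rho>0.$$

The next statement is a variant of Whitney's wing lemma (see [4]), which we prove in the form required.

**Lemma 4.1.** *Suppose that $(H)$ holds, the norm is smooth, and the norm and $S$ are semi-algebraic. Then there are a closed semi-algebraic set $E\subseteq\Lambda$ with $\dim E\le n-2$ and a map $\pi:\Lambda\times[0,1]\to\mathbb R^{2n}$ such that:*

*a) $M=\Lambda\setminus E$ is empty or is a $C^1$ submanifold of dimension $n-1$;*

*b) $\pi(y,0)=y$, and $\pi(y,\rho)\in\Lambda_\rho$ for $\rho>0$;*

*c) for each $y\in M$, the map $\pi$ is continuous on a neighborhood of $(y,0)$ in $\Lambda\times[0,1]$.*

**Proof.** By (S1), $\delta$, $\nu$ and $\Lambda$ are semi-algebraic. The graph of $\nu$ has dimension $n$, so (S3) gives $\dim\Lambda\le n-1$.

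Each $\Lambda_\rho$ is nonempty and compact. For $\rho>0$, let $\pi(y,\rho)$ be the lexicographically least among the points of $\Lambda_\rho$ nearest to $y$ in the Euclidean norm, and put $\pi(y,0)=y$. This map is semi-algebraic. By the definition of $\Lambda$, $\liminf_{\rho\downarrow0}|\pi(y,\rho)-y|=0$. Hence (S2) yields

$$\lim_{\rho\downarrow0}\pi(y,\rho)=y\qquad\forall\,y\in\Lambda.\tag{1}$$

Let $D$ be the set of discontinuity points of $\pi$ in $\Lambda\times\,]0,1]$. By (S4), $\dim D\le n-1$. By (S3), the set $E_1=\{y:(y,0)\in\operatorname{cl}D\}$ has dimension at most $n-2$. Let $E_2$ be the set of $y\in\Lambda\setminus E_1$ such that $\pi$ is discontinuous at $(y,0)$. We claim that $\dim E_2\le n-2$.

If not, (S5) gives a nonempty set $V\subseteq E_2$ that is open in $\Lambda$. After shrinking $V$, there is $\varepsilon>0$ such that $\pi$ is continuous on $V\times\,]0,\varepsilon]$. For positive integers $j,l$, the set

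$$V_{j,l}=\{y\in V:|\pi(y,\rho)-y|\le1/j\ \ \forall\,\rho\in\,]0,\varepsilon/l]\}$$

is closed in $V$. By (1), $\bigcup_lV_{j,l}=V$ for every $j$. Since $V$ is locally compact, Baire's theorem shows first that each open set $\bigcup_l\operatorname{int}_VV_{j,l}$ is dense in $V$, and then that these sets have a common point $y$. The map $\pi$ is continuous at $(y,0)$, which contradicts $y\in E_2$.

Now partition $\Lambda$ into manifolds $M_j$ as in (S3). Let $E$ be the closure of the union of $E_1$, $E_2$, the sets $\operatorname{cl}M_j\setminus M_j$, and those $M_j$ of dimension at most $n-2$. Then $\dim E\le n-2$. Near each point of $\Lambda\setminus E$, the set $\Lambda$ coincides with a single $M_j$ of dimension $n-1$, and c) holds there by the definition of $E_1$ and $E_2$. $\square$

We can now prove the main result.

**Proposition 4.2.** *Suppose that $(H)$ holds and that:*

*i) the norm is smooth and semi-algebraic;*

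*ii) $S$ is semi-algebraic;*

*iii) $A$ is locally Lipschitz.*

*Then, for Lebesgue almost every $p\in\mathbb R^n$, the set $\mathcal T_0(A-p,S)$ is nonempty and finite, and*

$$h\big(\mathcal T_{r_k}(A_k,S_k),\,\mathcal T_0(A-p,S)\big)\to0$$

*for every sequence admissible for $(A-p,S)$. In particular, $\mathcal T_r(A-p,S)$ converges to this finite set as $r\to0$.*

**Proof.** We proceed in three steps.

*Step 1. Choice of $p$.* Take $E$, $M$ and $\pi$ from Lemma 4.1. For $y=(u,q)\in\Lambda$ and $\lambda\ge0$, define

$$\Phi(y,\lambda)=Au+\lambda q .$$

The sets $\partial F$ and $E\times[0,+\infty[$ have dimension less than $n$. Their images under the locally Lipschitz maps $A$ and $\Phi$, respectively, are therefore null. We fix $p$ outside these images and such that $p$ is a regular value both of $A$ and of the restriction of $\Phi$ to $M\times\,]0,+\infty[$. Almost every $p$ has these properties.

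*Step 2. Finiteness.* Consider

$$Z_1=\{u\in F:Au=p\},\qquad Z_2=\{(y,\lambda)\in\Lambda\times[0,+\infty[\ :\Phi(y,\lambda)=p\}.$$

Both sets are compact, since $\lambda=\|p-Au\|_*$ on $Z_2$. The set $\mathcal T_0(A-p,S)$ consists of $Z_1$ and of the $u$-components of the points of $Z_2$.

If $(u,q)\in\Lambda$, then $u\in\partial F$. So the choice of $p$ gives $Z_1\subseteq\operatorname{int}F$ and $Z_2\subseteq M\times\,]0,+\infty[$. By regularity, both sets are discrete, hence finite. Nonemptiness of $\mathcal T_0(A-p,S)$ follows from Proposition 3.2.

*Step 3. Convergence.* Fix a sequence admissible for $(A-p,S)$. By uniform boundedness and Proposition 3.2, it suffices to approach each point of $\mathcal T_0(A-p,S)$ by points of $\mathcal T_{r_k}(A_k,S_k)$.

Let $u_o\in Z_1$. Lemma 2.2 gives $u_k\to u_o$ with $A_ku_k=0$. For large $k$ we have $u_k\in F$, so $\delta_k(u_k)\le r_k$ and $u_k\in\mathcal T_{r_k}(A_k,S_k)$.

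Now let $(y_o,\lambda_o)\in Z_2$, with $y_o=(u_o,q_o)$. For $y$ in a small compact neighborhood of $y_o$ in $M$ and $\theta\in[1/2,3/2]$, let $x_k=x_k(y,\theta)$ be the $u$-component of $\pi(y,\theta r_k)$. For large $k$ it depends continuously on $(y,\theta)$. Moreover,

$$\delta(x_k)=\theta r_k\qquad\text{and}\qquad(x_k,\nu(x_k))\to y\quad\text{uniformly in }(y,\theta).$$

Lemma 2.1, applied along arbitrary sequences $(y_k,\theta_k)$, shows that $\delta_k(x_k)/r_k\to\theta$ and $\nu_k(x_k)-\nu(x_k)\to0$ uniformly. Therefore the maps

$$\Psi_k(y,\lambda,\theta)=\Big(A_kx_k+\lambda\nu_k(x_k),\ \frac{\delta_k(x_k)}{r_k}-1\Big)$$

are defined and continuous for large $k$. They converge uniformly near $(y_o,\lambda_o,1)$ to

$$\Psi(y,\lambda,\theta)=\big(\Phi(y,\lambda)-p,\ \theta-1\big).$$

In a chart of $M$, the map $\Psi$ satisfies the hypotheses of Lemma 2.2 with $d=n+1$. So $\Psi_k$ has zeros $(y_k,\lambda_k,\theta_k)\to(y_o,\lambda_o,1)$, with $\lambda_k>0$ for large $k$. The points $x_k(y_k,\theta_k)$ converge to $u_o$, and they belong to $\mathcal T_{r_k}(A_k,S_k)$ by Lemma 3.1 b). $\square$

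An exceptional set of $p$ is unavoidable, since $\mathcal T_0(0,S)=F$. The next result shows that, among semi-algebraic norms, the conclusion characterizes the smooth ones.

**Proposition 4.3.** *Suppose that the norm of $\mathbb R^n$ is not smooth. Then there are a monotone linear $A$ and a semi-algebraic $S$ satisfying $(H)$ such that, for all $p$ in a nonempty open set, $\liminf_{r\to0}\mathcal T_r(A-p,S)$ contains a nondegenerate segment.*

**Proof.** Let $q_1\ne q_2$ be norming functionals of a unit vector $e$. Put

$$Pu=u-\langle q_1,u\rangle e,\qquad A=P^\top P,\qquad S(u)=\big\{Pu/\max(1,|Pu|)\big\}.$$

We have $Ae=0$, and $\langle Au,u\rangle=|u|^2$ on $\ker q_1$. Hence $A$ maps $\ker q_1$ bijectively onto $e^\perp$.

Let $\alpha=\langle p,e\rangle>0$. For $q\in[q_1,q_2]$, let $u_q\in\ker q_1$ solve $Au_q=p-\alpha q$. These points form a nondegenerate segment, which lies in the Euclidean unit ball if $|p|$ is small. For $x=u_q+re$ we then have $S(x)=\{u_q\}$ and

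$$\langle Ax-p,x-w\rangle=\alpha\big(\langle q,w-u_q\rangle-r\big)\le0\qquad\forall\,w\in B(S(x),r).$$

Thus $u_q+re\in\mathcal T_r(A-p,S)$ for every $r$. $\square$

## 5. Selection of social Nash equilibria

In this section $(H)$ holds, the norm is Euclidean, and $S(u)=\prod_{i=1}^IS_i(u_{-i})$. No semi-algebraicity is assumed. For $C^1$ costs $J_i$ that are convex in $u_i$, the operator is the pseudo-gradient $Au=(\nabla_{u_i}J_i(u))_i$, and $\mathcal Q$ is the set of social Nash equilibria.

Let $R(u)$ be the difference between $u$ and its projection on $S(u)$, so that $R(u)=\delta(u)\nu(u)$ outside $F$. For $\bar u\in F$,

$$q\in\mathcal N(\bar u)\iff R(u^k)/\varepsilon_k\to q\ \text{ for some }u^k\to\bar u\text{ and }\varepsilon_k>0.\tag{2}$$

**Proposition 5.1.** *Suppose that there is a $C^1$ map $g$ with values in $\mathbb R^m$ such that:*

*i) $g(\bar u)=0$ and, for all $i$ and all $u,w$ near $\bar u$, one has $w_i\in S_i(u_{-i})$ if and only if $g(w_i,u_{-i})\le0$;*

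*ii) each partial Jacobian $L_i=D_{u_i}g(\bar u)$ has rank $m$.*

*Put $G_i=L_iL_i^\top$. For $y\in\mathbb R^m$, let $\lambda_i(y)$ be the unique solution of*

$$\lambda\ge0,\qquad G_i\lambda\ge y,\qquad\langle\lambda,G_i\lambda-y\rangle=0.\tag{3}$$

*Then $\mathcal N(\bar u)=\{(L_i^\top\lambda_i(y))_i:y\in\mathbb R^m\}$.*

**Proof.** System (3) characterizes the minimizer of the strongly convex function $\frac12\langle G_i\lambda,\lambda\rangle-\langle y,\lambda\rangle$ on $\mathbb R^m_+$, so it has a unique solution.

Let $u^k\to\bar u$. The projections $w^k=u^k-R(u^k)$ also tend to $\bar u$. For large $k$, ii) and the Karush–Kuhn–Tucker conditions give $R_i(u^k)=(L_i^k)^\top\mu_i^k$. Here $L_i^k\to L_i$, and $\mu_i^k\ge0$ is complementary to $g(w_i^k,u^k_{-i})\le0$. Integrating $D_{u_i}g$ along the segment from $w_i^k$ to $u_i^k$, we obtain $g(w_i^k,u_{-i}^k)=g(u^k)-G_i^k\mu_i^k$ with $G_i^k\to G_i$. Hence

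$$\mu_i^k\ge0,\qquad G_i^k\mu_i^k\ge g(u^k),\qquad\langle\mu_i^k,G_i^k\mu_i^k-g(u^k)\rangle=0.\tag{4}$$

Given $y$, ii) allows us to choose $u^k\to\bar u$ with $g(u^k)=y/k$. By the equality in (4) and the positive definiteness of $G_i$, the sequence $(k\mu_i^k)_k$ is bounded. Its cluster points solve (3). Thus $kR_i(u^k)\to L_i^\top\lambda_i(y)$, and (2) gives one inclusion.

Conversely, let $R(u^k)/\varepsilon_k\to q$. Since $L_i^\top$ is injective, $\mu_i^k/\varepsilon_k$ converges to some $\lambda_i$ with $q_i=L_i^\top\lambda_i$. By (4), $g(u^k)/\varepsilon_k$ is bounded above, so a subsequence converges to some $y\in[-\infty,+\infty[^m$. If $y_j=-\infty$, complementarity gives $(\lambda_i)_j=0$ for every $i$, and we replace $y_j$ by $\min_i(G_i\lambda_i)_j$. Passing to the limit in the other components of (4), we conclude that $\lambda_i=\lambda_i(y)$ for all $i$. $\square$

**Remark 5.2.** At an arbitrary equilibrium, the multipliers of the players are unrelated. At a selected one, they are all determined by a single vector $y$, a rescaled violation of the shared constraints. For $m=1$ the rule is

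$$\lambda_1|\nabla_{u_1}g(\bar u)|^2=\dots=\lambda_I|\nabla_{u_I}g(\bar u)|^2 .$$

Variational equilibria correspond instead to the cone $\{(L_i^\top\lambda)_i:\lambda\ge0\}$ of equal multipliers. The two cones coincide if and only if $G_1=\dots=G_I$. For sufficiency, note that $\lambda_i(y)$ is then independent of $i$ and that $\lambda_i(G_i\lambda)=\lambda$ for $\lambda\ge0$. For necessity, (3) forces $G_i\lambda$ to be independent of $i$ for every $\lambda$ with positive components.

The classical resource-sharing game also has private sign constraints, and it can be treated globally. Let $b\in\mathbb R^m$ have positive components, and put

$$S_i(u_{-i})=\Big\{w_i\in\mathbb R^m:0\le w_i\le\Big(b-\sum_{j\ne i}u_j^+\Big)^+\Big\},\qquad X=\Big\{u\ge0:\sum_iu_i\le b\Big\}.\tag{5}$$

The positive parts, taken componentwise, serve only to define the usual constraint map outside $X$.

**Proposition 5.3.** *Let $S$ be given by (5) and let $A$ be continuous. Then*

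$$\mathcal T_0(A,S)=\{u\in X:\langle Au,u-w\rangle\le0\ \ \forall\,w\in X\}.$$

*If $A$ is strictly monotone on $X$, then along every admissible sequence $\mathcal T_{r_k}(A_k,S_k)$ converges, in the Hausdorff distance, to the unique variational equilibrium.*

**Proof.** Let $N_X$ denote the normal cone to $X$. We show that $F=X$ and that, for $\bar u\in X$:

a) $R(u)\in N_X(\bar u)$ for $u$ near $\bar u$;

b) for $q\in N_X(\bar u)$ and all small $\varepsilon>0$, there are points $u^\varepsilon\to\bar u$ with $R(u^\varepsilon)=\varepsilon q$.

These properties pass to products over the resources, so we may take $m=1$. Projecting on the intervals in (5) gives

$$R_i(u)=\min\{u_i,\eta(u)\},\qquad\eta(u)=\Big(\sum_ju_j^+-b\Big)^+ .$$

In particular $F=X$. A vector $q$ lies in $N_X(\bar u)$ exactly when there is $\lambda\ge0$ such that $q_i\le\lambda$ for all $i$, $q_i=\lambda$ whenever $\bar u_i>0$, and $\lambda=0$ if $\sum_i\bar u_i<b$. Property a) follows with $\lambda=\eta(u)$.

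For b), if $\sum_i\bar u_i<b$, take $u^\varepsilon=\bar u+\varepsilon q$. Otherwise, replace each zero coordinate of $\bar u$ by $\varepsilon q_i$, and change one positive coordinate by $O(\varepsilon)$ so that $\sum_j(u_j^\varepsilon)^+=b+\varepsilon\lambda$.

By (2), $\mathcal N(\bar u)=N_X(\bar u)$, which proves the formula. Under strict monotonicity $\mathcal T_0$ is a singleton, and the convergence follows from Proposition 3.2 and uniform boundedness. $\square$

**Example 5.4.** In (5), take $I=2$, $m=1$, $b=1$ and $J_i(u)=\frac12(u_i-a_i)^2$, with $a$ near $(2,2)$. Then $\mathcal Q$ is the whole segment $\{u\ge0:u_1+u_2=1\}$, and $\mathcal Q_r$ converges to it. By contrast, $\mathcal T_r$ converges to the single point of this segment with $u_1-u_2=a_1-a_2$.

Now fix a small $c>0$ and replace $b$ by $1+cr$ in the constraint of player 1 only. This changes $S$ by at most $cr$. Let $q$ be the positive unit vector with $q_2-q_1=c$, and choose $\lambda_r>0$ so that $u^r=a-\lambda_rq$ satisfies $u^r_1+u^r_2=1+rq_2$. For small $r$, the perturbed problem has $R(u^r)=rq$, so $u^r$ is an approximate solution by Lemma 3.1. Its limit satisfies

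$$u_1-u_2=a_1-a_2+c\,\frac{a_1+a_2-1}{q_1+q_2},$$

and is therefore outside $\mathcal T_0$. Since this happens for an open set of vectors $a$, the order $o(r_k)$ cannot be replaced by $O(r_k)$ in Propositions 3.2 and 4.2.

## 6. Selection in monotone problems

When $S$ is constant, every normal direction is a limit of directions $\nu$, so the preceding mechanism excludes no solution. Nevertheless, the unperturbed sets $\mathcal T_r$ may still miss most of $\mathcal Q$. In this section we assume $(\Xi)$ and the following:

- i) $U$ is reflexive, and $S(u)=C$ for all $u$, with $C$ nonempty, closed, convex and bounded;
- ii) $f(u,w)+f(w,u)\ge0$ on $K\times K$;
- iii) $f(u,\cdot)$ is concave and upper semicontinuous, and $f(\cdot,w)$ is lower semicontinuous on segments, for all $u,w\in K$.

The norm need not be smooth. We use two classical facts about functions vanishing on the diagonal and satisfying ii) and iii). First, the problem has a solution on every nonempty weakly compact convex subset of $K$ [2]. Second, for $u$ in a closed convex set $H\subseteq K$, one has $f(u,\cdot)\le0$ on $H$ if and only if $f(\cdot,u)\ge0$ on $H$ (Minty's lemma, [13, Lemma 3.1]). Both facts apply equally to $f(u,w)+\psi(u)-\psi(w)$ with $\psi$ convex and continuous.

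For $u\in\mathcal Q$, define the *least exact penalty parameter*

$$\varphi(u)=\min\{\lambda\ge0:\ f(u,w)\le\lambda\,d(w,C)\ \ \forall\,w\in K\}.$$

It is finite. Indeed, the convex function $-f(u,\cdot)$ is continuous on $\operatorname{int}K\supseteq C$, and $u$ minimizes it on $C$. So it has a subgradient $q$ at $u$ with $\langle q,c-u\rangle\ge0$ for all $c\in C$. Then $f(u,w)\le\langle q,c-w\rangle$ for all $c\in C$, whence $\varphi(u)\le\|q\|_*$. For a variational inequality, testing with $w$ near $u$ gives the reverse bound, so that

$$\varphi(u)=\|Au\|_* .$$

By Minty's lemma on $K$, for $u\in C$ and $\lambda\ge0$,

$$u\in\mathcal Q\ \text{ and }\ \varphi(u)\le\lambda\iff-f(w,u)\le\lambda\,d(w,C)\quad\forall\,w\in K.\tag{6}$$

Thus $\varphi$ is convex and lower semicontinuous on the nonempty closed convex set $\mathcal Q$. Its *Ekeland points* and *strict Ekeland points* form the sets

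$$\begin{aligned}\mathcal E&=\{u\in\mathcal Q:\varphi(u)\le\varphi(v)+\|u-v\|\ \ \forall\,v\in\mathcal Q\},\\ \mathcal E^<&=\{u\in\mathcal Q:\varphi(u)<\varphi(v)+\|u-v\|\ \ \forall\,v\in\mathcal Q\setminus\{u\}\}.\end{aligned}$$

Ekeland's principle [9] gives $\mathcal E^<\ne\emptyset$.

**Lemma 6.1.** *Let $r_k\to0$, $z_k\in U$ and $u_k\in B(C,r_k)$ satisfy*

$$f(u_k,w)\le r_k\big(\|w-z_k\|-\|u_k-z_k\|\big)\qquad\forall\,w\in B(C,r_k).\tag{7}$$

*Then there are $\lambda_k\ge0$ such that*

$$\lambda_k+\|u_k-z_k\|\le\varphi(v)+\|v-z_k\|\qquad\forall\,v\in\mathcal Q.\tag{8}$$

*Moreover, if $u_k\to u$ weakly and $\lambda_k\to\lambda\in\mathbb R$ along a subsequence, then $u\in\mathcal Q$ and $\varphi(u)\le\lambda$.*

**Proof.** By (7), $u_k$ minimizes the convex function $-f(u_k,\cdot)+r_k\|\cdot-z_k\|$ on $K$ under the constraint $d(\cdot,C)\le r_k$. Slater's condition holds, so there is a multiplier $\lambda_k\ge0$ with

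$$f(u_k,w)\le r_k\big(\|w-z_k\|-\|u_k-z_k\|\big)+\lambda_k\big(d(w,C)-r_k\big)\qquad\forall\,w\in K.\tag{9}$$

For $v\in\mathcal Q$ we also have $f(v,u_k)\le\varphi(v)r_k$. Adding this to (9) with $w=v$, using ii), and dividing by $r_k$, we obtain (8).

Next, ii) and (9) give $-f(w,u_k)\le r_k\|w-u_k\|+\lambda_kd(w,C)$. The functions $-f(w,\cdot)$ and $d(\cdot,C)$ are weakly lower semicontinuous. So $u\in C$, and the last claim follows from (6). $\square$

**Proposition 6.2.** *Under $(\Xi)$ and i)–iii),*

$$\operatorname{cl}\mathcal E^<\subseteq\liminf_{r\to0}\mathcal T_r\subseteq\limsup_{r\to0}\mathcal T_r\subseteq\mathcal E .$$

**Proof.** *Step 1. The upper limit.* Let $r_k\to0$, and let $u_k\in\mathcal T_{r_k}$ converge strongly to $u$. Then (7) holds with $z_k=u_k$. By (8), $(\lambda_k)_k$ is bounded, so a subsequence converges to some $\lambda$. Lemma 6.1 gives $u\in\mathcal Q$ and

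$$\varphi(u)\le\lambda\le\varphi(v)+\|v-u\|\qquad\forall\,v\in\mathcal Q .$$

*Step 2. The lower limit.* Let $z\in\mathcal E^<$ and $r_k\to0$. Since $B(C,r_k)$ is weakly compact, problem (7) with $z_k=z$ has a solution $u_k$. By the triangle inequality, $u_k\in\mathcal T_{r_k}$. Taking $v=z$ in (8), we get

$$\lambda_k+\|u_k-z\|\le\varphi(z).$$

Every subsequence has a further subsequence along which $u_k\to u$ weakly, $\lambda_k\to\lambda$ and $\|u_k-z\|\to a$. Then $u\in\mathcal Q$ and

$$\varphi(u)+\|u-z\|\le\varphi(u)+a\le\lambda+a\le\varphi(z).$$

Since $z\in\mathcal E^<$, this forces $u=z$, and then $a=0$. So $u_k\to z$ strongly. Lower limits are closed, and the first inclusion follows. $\square$

Neither bound can be improved in terms of $\mathcal Q$ and $\varphi$ alone.

**Example 6.3.** In the Euclidean plane, let $C=[0,1]^2$, $K=[-1,2]^2$ and $A(x,y)=\kappa(-y,x)$ with $\kappa>0$. Then $\mathcal Q=[0,1]\times\{0\}$ and $\varphi(x,0)=\kappa x$. By Proposition 6.2, $\mathcal T_r$ converges to $\mathcal Q$ if $\kappa<1$ and to $\{(0,0)\}$ if $\kappa>1$.

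For $\kappa=1$ we have $\mathcal E^<=\{(0,0)\}$ and $\mathcal E=\mathcal Q$. The pointwise criterion of Lemma 3.1 applies here and gives $(x,-r)\in\mathcal T_r$ for all $x\in[0,1]$. So the limit is $\mathcal E$.

Consider instead $\widetilde A(x,y)=(-y+y^2,\ x+2(2-x)y)$. The symmetric part of its Jacobian is $\operatorname{diag}(0,2(2-x))$, so it is monotone on $K$. It has the same $\mathcal Q$ and $\varphi$ as $A$ with $\kappa=1$. Suppose that points $u\in\mathcal T_r(\widetilde A,S)$ tend to $(x,0)$ with $x>0$ along a sequence $r\to0$. By Lemma 3.1, eventually $d(u,C)=r$ and $\nu(u)=(s,-c)$ with $s\ge0$ and $c>0$, and the second coordinate of $u$ is $-rc$. Since $\widetilde A_2(u)\to x>0$, the component of $\widetilde Au$ along the unit vector $(c,s)\perp\nu(u)$ is eventually

$$rc^2+r^2c^3+s\widetilde A_2(u)\ \ge\ r+r^2c^3\ >\ r .$$

This contradicts Lemma 3.1. So for $\widetilde A$ the limit is $\mathcal E^<$.

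In separable spaces, such an ambiguity occurs for at most countably many multiples of $f$. To state this, put

$$\ell(u)=\inf\{c\ge0:\varphi(u)\le\varphi(v)+c\|u-v\|\ \ \forall\,v\in\mathcal Q\}\in[0,+\infty],\qquad u\in\mathcal Q.$$

**Corollary 6.4.** *Suppose that $(\Xi)$ and i)–iii) hold.*

*a) If $\varphi$ is Lipschitz on $\mathcal Q$ with a constant less than $1$, then $\lim_{r\to0}\mathcal T_r=\mathcal Q$. If $\limsup_{r\to0}\mathcal T_r=\mathcal Q$, then $\varphi$ is $1$-Lipschitz.*

*b) If $U$ is separable, then for all but countably many $\kappa>0$ the approximate solutions associated with $\kappa f$ converge, and*

$$\lim_{r\to0}\mathcal T_r(\kappa f)=\{u\in\mathcal Q:\ell(u)\le1/\kappa\}.$$

**Proof.** Part a) is immediate from Proposition 6.2. For b), replacing $f$ by $\kappa f$ leaves $\mathcal Q$ unchanged and replaces $\varphi$ by $\kappa\varphi$. So both limits lie between $\operatorname{cl}\{\ell<1/\kappa\}$ and $\{\ell\le1/\kappa\}$. If these two sets differ, some member $V$ of a fixed countable base of $\mathcal Q$ meets the second and misses the first. Then $1/\kappa=\inf_V\ell$, which leaves only countably many possibilities for $\kappa$. $\square$
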